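# Approximate Thompson Sampling with log log N Underdamped Langevin Steps, and the Exact Price of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantee for Thompson sampling with underdamped Langevin Monte Carlo is regret of order $d^2\kappa^2\log N/\Delta$ per arm, using $\tilde O(\sqrt d)$ Langevin steps in each of $N$ rounds. Here $d$ is the dimension, $\kappa$ the condition number and $\Delta$ the gap. We give a variant that, on each fixed instance with a unique best arm, uses $O(\log\log N)$ Langevin steps and $O(\log N)$ gradient evaluations in expectation **over the whole run**. The coefficient of $\log N$ in its regret contains neither $d$ nor $\kappa$ and is optimal up to a universal constant. We assume only smooth, strongly concave log-likelihoods and linear mean rewards. We also determine the minimax regret of this class. For $K$ arms, fixed $\kappa>1$ and $N\ge Kd$, it has order
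$$\sqrt{KN}+\frac{Kd}{\sqrt{\log(e+Kd^2/N)}}.$$

## 1 INTRODUCTION

In a multi-armed bandit, an agent must learn which of $K$ arms is best while paying for every inferior choice. Thompson sampling (TS) draws a plausible mean for each arm and plays the largest draw. When the posterior has no closed form, the draws are often produced by Langevin Monte Carlo (Mazumdar et al., 2020).

Zheng et al. (2024) used underdamped Langevin Monte Carlo (ULMC) for this task. Their main result, Theorem 5 of that paper, takes $\tilde O(\sqrt d)$ steps per round. Even with a flat prior, its regret bound has leading term $\sum_a d^2\kappa^2\sigma^2\log N/\Delta_a$, where $\sigma$ is the noise scale defined in Section 4. They leave tighter and minimax regret bounds open. This raises two questions: how much Langevin computation is needed in total, and how much regret is really caused by the dimension?

**Our Contribution**

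- **Computation.** The expected total number of Langevin steps is $O(K\sqrt\kappa\log(2\kappa)\log\log N)$ on a fixed instance. The expected number of single-observation gradients is within a factor $O(\sqrt\kappa\log 2\kappa)$ of a lower bound of order $\sum_a\sigma^2\log N/\Delta_a^2$ (Theorems 3 and 4).
- **Regret.** The leading term is $C\sum_a\sigma^2\log N/\Delta_a$ with $C$ universal. The dimension adds a cost that is linear in $d$ and bounded uniformly in the horizon and the gaps. For fixed $\kappa$, the worst-case regret is $O(\sqrt{KN}+Kd)$ (Theorem 3).
- **The price of dimension.** A refined update lowers the term $Kd$ by a factor $\sqrt{\log(e+Kd^2/N)}$, and no algorithm can do better (Theorem 5).
- **Assumptions.** We drop log-concavity in the reward and the Lipschitz dependence of the score on the reward.

| | Coefficient of $\log N/\Delta_a$ | Langevin steps |
|---|---|---|
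| Zheng et al. (2024) | $O(d^2\kappa^2\sigma^2)$ | $\tilde O(\sqrt d)$ per round |
| Karbasi et al. (2023) | $O(d^2\kappa^2\sigma^2)$ | $O(K\kappa^2\log N)$ in total |
| Wang et al. (2025) | at least linear in $d$ | one per round |
| Theorem 3 | $O(\sigma^2)$ | $O(K\sqrt\kappa\log(2\kappa)\log\log N)$ in total |

## 2 RELATED WORKS

**Thompson Sampling** with Langevin updates was analyzed by Mazumdar et al. (2020). Their algorithm explores through a final Gaussian perturbation of the chain's output, as do its successors and ours. Wang et al. (2025) use one stochastic approximation step per reward and obtain worst-case regret $O(\sqrt{vKN\log N})$. Their constant $v$ controls the full $d$-dimensional estimation error.

Karbasi et al. (2023) update only when a pull count doubles. They state their result with mini-batches of constant size, which would give a gap-independent $O(\log N)$ gradient count. Theorem 4 excludes such a count for small gaps, so we compare only steps and regret.

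Our selection rule combines several known devices. Kalkanlı and Özgür (2021) obtained $O(\log\log N)$ expected batches for Gaussian TS. Hu and Hegde (2022) use fresh batches of doubling size, and Baudry et al. (2020) leave the leading arm unrandomized. Perturbing only with probability $1/K$ is due to Jin et al. (2022, 2023). The comparison of odds in our regret proof follows Agrawal and Goyal (2017).

**Langevin Monte Carlo** in underdamped form was analyzed by Cheng et al. (2018) and related to Nesterov's method by Ma et al. (2021). We use a Nesterov-type discretization and the standard Lyapunov function of that method (Wilson et al., 2021).

**Functional Estimation** supplies our correction step. It is Le Cam's one-step estimator with the outer-product information matrix of Berndt et al. (1974). Bias of order $d/n$, and lower bounds built from random bumps, are familiar for nonlinear functionals (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Here the functional is linear, and a hard model must have a globally smooth, strongly concave log-likelihood. That constraint produces the logarithm in our minimax rate.

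## 3 PROBLEM SETTING

There are $K\ge2$ arms and $N\ge2K$ rounds. Each play of arm $a$ returns an independent observation $Y$ with density $p_a(\cdot\mid x_{a,*})$ relative to some reference measure. The family $p_a$ is known, and $x_{a,*}\in\mathbb R^d$ is unknown. The reward is a function of $Y$ whose mean under parameter $x$ is $\langle\alpha_a,x\rangle$, with $\alpha_a$ known. Zheng et al. (2024) treat the case where $Y$ is the reward itself.

Write $r_a=\langle\alpha_a,x_{a,*}\rangle$, let arm 1 be optimal, and put $\Delta_a=r_1-r_a$. If $\mathcal L_a(N)$ counts the plays of arm $a$, the expected regret is
$$\mathfrak R(N)=\sum_{a>1}\Delta_a\,\mathbb E\mathcal L_a(N).$$

Each arm has a *level* $k_a$ and an estimate $\hat r_a$. An *update of size $n$* turns $2n$ fresh observations into a new estimate. An arm is **resting** if its level is strictly larger than that of every other arm.

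> **Algorithm 1: TS with a resting leader.**
>
> **Input:** $\varepsilon\in(0,1]$ and positive functions $b,s$. Write $b_k=b(2^k)$ and $s_k=s(2^k)$.
>
> Play each arm twice, run an update of size 1, and set $k_a=0$. In each later round:
>
> 1. Draw independent $\zeta_a$, each standard normal with probability $\varepsilon$ and zero otherwise.
> 2. Set $\theta_a=\hat r_a-b_{k_a}$ if $a$ is resting, and $\theta_a=\hat r_a+b_{k_a}+s_{k_a}\zeta_a$ otherwise.
> 3. Play an arm $a$ with the largest $\theta_a$, breaking ties by index.
> 4. If $a$ is resting, discard the observation. Otherwise store it, unread, in the buffer of $a$.
> 5. If that buffer holds $2^{k_a+2}$ observations, run an update of size $2^{k_a+1}$, empty the buffer, and increase $k_a$ by one.

The algorithm does not use $N$. Between updates it works only with scalars. Below, $C$ and $c$ denote positive universal constants unless stated otherwise.

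## 4 POSTERIOR ANALYSIS

We omit the arm index where possible. Put $\ell(x;y)=-\log p(y\mid x)$, and let $S_x(y)=-\nabla\ell(x;y)$ be the score.

**Assumption 1.** For every arm and every $y$, the function $\ell(\cdot;y)$ is $m$-strongly convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient.

This is Assumption 4 of Zheng et al. (2024), with the sign convention of Mazumdar et al. (2020). The constants $m$ and $L$ are known. Set
$$\kappa=L/m,\qquad \sigma=\max_a\|\alpha_a\|/\sqrt m,\qquad D=d(2+\log\kappa).$$
We use a flat prior. Prior knowledge may be used to choose the starting point of each chain, which affects only our bounds on computation.

**Remark 1.** The earlier Langevin analyses also assume that the scalar reward is $\nu$-strongly log-concave and that the score is $L$-Lipschitz in the reward. By Lemma 1 and the Poincaré inequality, these conditions force $md\le\mathbb E\|S_{x_*}\|^2\le L^2/\nu$. So they cannot hold with fixed constants as $d$ grows. They also make the reward sub-Gaussian, so that methods based on empirical means apply.

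Assumption 1 alone allows any dimension at fixed $\kappa$. For example, it holds for location families $p(y\mid x)\propto e^{-\Phi(y-x)}$ with $\Phi$ smooth and strongly convex. It also places no upper bound on the reward variance.

### 4.1 Discrete-Time Dynamics Analysis

> **Algorithm 2: ULMC update of size $n$.**
>
> **Input:** observations $Y_1,\dots,Y_{2n}$ and the arm's last chain position $x_0$.
>
> 1. Set $U=\sum_{j\le n}\ell(\cdot;Y_j)$, $v_0=0$, and
> $$h=\frac1{\sqrt{nL}},\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad I=\Big\lceil2\sqrt\kappa\log\Big(1+\frac{\|\nabla U(x_0)\|^2}{nmd}\Big)\Big\rceil .$$
> 2. For $i=0,\dots,I-1$, draw $\xi_i\sim\mathcal N(0,\mathbf I)$ and set
> $$v_i'=\beta v_i-h\nabla U(x_i+\beta hv_i),\qquad x_{i+1}=x_i+hv_i',\qquad v_{i+1}=v_i'+\sqrt{1-\beta^2}\,\xi_i.$$
> 3. Compute $g_j=S_{x_I}(Y_{n+j})$ for $j\le n$. Set $\bar g=\frac1n\sum_jg_j$ and $G=\frac1n\sum_jg_jg_j^\top$.
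> 4. Return $x_I$ and $\hat r=\langle\alpha,x_I\rangle+\operatorname{clip}\langle\alpha,G^{+}\bar g\rangle$.
>
> Here $G^+$ is the pseudoinverse, and clip is the projection onto $[-8\sigma\sqrt{D/n},\,8\sigma\sqrt{D/n}]$.

Step 2 discretizes $dx=v\,dt$, $dv=-\gamma v\,dt-\nabla U(x)\,dt+\sqrt{2\gamma}\,dB_t$, with $\beta=e^{-\gamma h}$. The step size does not shrink with $d$. We do not need the law of $x_I$ to approximate the posterior closely, only to concentrate at a comparable scale.

**Theorem 1.** Under Assumption 1, for every $n\ge1$ and every $x_0$,
$$\mathbb E\exp\Big(\frac{nm}{32}\|x_I-x_*\|^2\Big)\le e^{D}.$$

### 4.2 Concentration of the Estimated Mean

Theorem 1 bounds the error of $\langle\alpha,x_I\rangle$ only by $O(\sigma\sqrt{D/n})$. Steps 3 and 4 reduce the dimension-dependent part to second order.

Call an update **$(b,s)$-accurate** if, for all $n$, $x_0$ and $x_*$,
$$W:=\frac{(|\hat r-r|-b(n))_+}{s(n)}\quad\text{satisfies}\quad\mathbb Ee^{4W^2}\le2.\tag{1}$$

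**Theorem 2.** There is a universal constant $C_0$ such that, under Assumption 1, Algorithm 2 is $(b,s)$-accurate with
$$b(n)=C_0\sigma\min\Big\{\sqrt{\frac Dn},\frac{\kappa^2D}n\Big\},\qquad s(n)=\frac{C_0\sigma}{\sqrt n}.\tag{2}$$

The scale $s(n)$ contains neither $d$ nor $\kappa$, so the exploration noise needs no inflation by either. No assumption on third derivatives is made. The fact that every $p(\cdot\mid x)$ integrates to one supplies the second-order expansion we need (Lemma 2).

## 5 REGRET ANALYSIS

### 5.1 Regret and Cost of Approximate Thompson Sampling

If arm 1 is the only optimal arm, let $\Delta_{\min}=\min_{a>1}\Delta_a$ and define
$$M_a=\frac{\sigma^2}{\Delta_a^2}\log\Big(e+\frac{\varepsilon N\Delta_a^2}{\sigma^2}\Big)+D\min\Big\{\frac{\sigma^2}{\Delta_a^2},\frac{\kappa^2\sigma}{\Delta_a}\Big\},$$
$$M=\min\Big\{N,\ K+\sum_{a>1}M_a+\frac{\sigma^2}{\varepsilon\Delta_{\min}^2}\Big\}.$$
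Otherwise put $M=N$. For initial chain positions $x_{a,0}$, let
$$I_{\rm init}=\sqrt\kappa\sum_a\log\big(1+m\|x_{a,0}-x_{a,*}\|^2\big).$$

**Theorem 3 (Main theorem).** Let Assumption 1 hold. Run Algorithm 1 with the updates of Algorithm 2 and the functions (2).

**(a)** If arm 1 is the only optimal arm, then
$$\mathfrak R(N)\le C\sum_{a>1}\Big[\frac{\sigma^2}{\Delta_a}\log\Big(e+\frac{\varepsilon N\Delta_a^2}{\sigma^2}\Big)+D\min\Big\{\frac{\sigma^2}{\Delta_a},\kappa^2\sigma\Big\}\Big]+\frac{C\sigma^2}{\varepsilon\Delta_{\min}}+2\sum_{a>1}\Delta_a .$$

**(b)** If $\varepsilon=1/K$, then on every instance
$$\mathfrak R(N)\le C\sigma\Big(\sqrt{KN}+\min\big\{\sqrt{DKN},\ \kappa^2KD\big\}\Big)+2\sum_{a>1}\Delta_a .$$

**(c)** Summed over all arms and rounds,
$$\mathbb E[\text{Langevin steps}]\le C\sqrt\kappa\log(2\kappa)\,K\log(2M/K)+CI_{\rm init},$$
$$\mathbb E[\text{single-observation gradients}]\le C\sqrt\kappa\log(2\kappa)\,M+CI_{\rm init}.$$

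For $\varepsilon=1$, the bound in (a) is at most $C\sum_{a>1}[\sigma^2(\log N+D)/\Delta_a+\Delta_a]$. Thus $\log N+D$ replaces the factor $d^2\kappa^2\log N$ of Zheng et al. (2024).

On a fixed instance with a unique optimal arm, $M=O(\log N)$. Part (c) then gives $O(\log\log N)$ steps and $O(\log N)$ gradients. Each update also solves one $d\times d$ linear system. The choice $\varepsilon=1/K$ gives (a), (b) and (c) together.

### 5.2 Lower Bounds and the Minimax Regret

An algorithm *reads* an observation if it uses it in any way, for instance by evaluating its score. Let $Q_a(N)\le\mathcal L_a(N)$ be the number of observations of arm $a$ that are read. The next result is the argument of Lai and Robbins (1985), applied to reads.

**Theorem 4.** Consider the model $Y\sim\mathcal N(x,\mathbf I/m)$ with reward $\langle\alpha,Y\rangle$. If an algorithm has regret $N^{o(1)}$ on every instance, then for every suboptimal arm,
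$$\liminf_{N\to\infty}\frac{\mathbb EQ_a(N)}{\log N}\ge\frac{2\sigma^2}{\Delta_a^2}.$$

Over the class of Assumption 1, the coefficient of $\log N$ in Theorem 3(a) is therefore optimal up to a universal constant. The coefficient in the gradient count is optimal up to $O(\sqrt\kappa\log2\kappa)$.

To measure the effect of dimension, define
$$\mathfrak R^*=\sup_{\text{model}}\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \mathfrak R(N).$$
The models satisfy Assumption 1 in dimension $d$, with condition number at most $\kappa$ and noise scale at most $\sigma$. The algorithm knows the model and $N$, and has unlimited computation. The instances have all gaps at most $\sigma$.

**Theorem 5.** For every $\kappa>1$ and all $N\ge K\max\{d,2\}$,
$$\mathfrak R^*\asymp\sigma\Big(\sqrt{KN}+\frac{Kd}{\sqrt{\log(e+Kd^2/N)}}\Big),$$
with constants depending only on $\kappa$. The upper bound is attained by Algorithm 1 with $\varepsilon=1/K$ and the refined update of Appendix D.2.

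So dimension-free minimax regret is possible exactly when $d=O(\sqrt{N/K})$. For fixed $\kappa$, Theorem 3(b) is optimal in that range. It is within a factor $O(\sqrt{\log(2d)})$ of optimal for all $N\ge Kd$.

## 6 CONCLUSIONS AND DISCUSSIONS

On a fixed instance, ULMC-based Thompson sampling needs only $O(\log\log N)$ Langevin steps for order-optimal regret. The dimension contributes an additive cost, whose worst-case size is given by Theorem 5.

The results have the following limits.

- We do not obtain the exact Lai–Robbins constant, and we do not claim that the factor $\kappa^2$ in the additive term is sharp.
- The refined update needs integrals under the model and is not claimed to be efficient.
- The hard model in Theorem 5 has side observations in addition to the reward.
- Our proofs use the chain only to locate the parameter, and they remain valid without its injected noise. Exploration comes from the final perturbation.

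# Supplementary Materials

## A PROOF OUTLINE

1. Derive properties of the score from Assumption 1 (B.1).
2. Show that the chain concentrates (B.2) and that the correction removes its first-order bias (B.3).
3. Bound the plays of suboptimal arms for any accurate update (C.1).
4. Deduce the regret (C.2) and the cost (C.3).
5. Prove Theorem 4 (D.1) and both halves of Theorem 5 (D.2, D.3).

## B ANALYSIS OF THE LANGEVIN UPDATE

### B.1 Supporting Results on the Score

Assumption 1 gives, for all $x,\lambda,y$,
$$\log\frac{p(y\mid x+\lambda)}{p(y\mid x)}=\langle\lambda,S_x(y)\rangle-\varrho(y),\qquad \frac m2\|\lambda\|^2\le\varrho(y)\le\frac L2\|\lambda\|^2.\tag{3}$$

**Lemma 1.** For all $x$ and $\lambda$,
$$e^{m\|\lambda\|^2/2}\le\mathbb E_xe^{\langle\lambda,S_x\rangle}\le e^{L\|\lambda\|^2/2}.$$
Consequently $\mathbb E_xS_x=0$ and $m\mathbf I\preceq\mathbb E_xS_xS_x^\top\preceq L\mathbf I$.

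*Proof.* The likelihood ratio in (3) has $\mathbb E_x$-mean one, which gives the two inequalities. Expanding them to second order at $\lambda=0$ gives the rest. ∎

**Lemma 2.** Suppose $L=1$. Let $J=\mathbb E_{x_*}S_{x_*}S_{x_*}^\top$ and $\delta=x_*-x$, with $\|\delta\|\le1$. Then
$$\|\mathbb E_{x_*}S_x-J\delta\|\le C\|\delta\|^2.$$

*Proof.* Expectations are under $x_*$. By (3),
$$\Lambda:=\log\frac{p(Y\mid x)}{p(Y\mid x_*)}=-\langle\delta,S_{x_*}\rangle-\varrho,\qquad 0\le\varrho\le\|\delta\|^2/2.$$
Write $1-e^\Lambda=\langle\delta,S_{x_*}\rangle+Z$. Then $|Z|\le\varrho+\Lambda^2e^{|\Lambda|}/2$. Since $\langle\delta,S_{x_*}\rangle$ is $\|\delta\|$-sub-Gaussian, $(\mathbb EZ^2)^{1/2}\le C\|\delta\|^2$.

Lemma 1 at $x$ says that $\mathbb E[S_xe^\Lambda]=0$. Hence
$$\mathbb ES_x=\mathbb E[S_x(1-e^\Lambda)]=J\delta+\mathbb E[(S_x-S_{x_*})\langle\delta,S_{x_*}\rangle]+\mathbb E[S_xZ].$$
As $\|S_x-S_{x_*}\|\le\|\delta\|$, the middle term has norm at most $\|\delta\|^2$. Every unit projection of $S_x$ has $L^2$ norm at most 2, so Cauchy–Schwarz bounds the last term by $C\|\delta\|^2$. ∎

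### B.2 Concentration of the Chain

*Proof of Theorem 1.* Put $\mu=nm$ and $q=\kappa^{-1/2}$, so that $h^2=q^2/\mu$. Let $\hat x$ minimize $U$.

**Step 1: contraction.** Condition on the data, and translate so that $\hat x=0$ and $U(0)=0$. Define
$$V(x,v)=U(x)+\frac\mu2\|z\|^2,\qquad z=x+(q^{-1}-1)hv.$$
Consider one iteration from $(x,v)$. Let $y=x+\beta hv$ and $g=\nabla U(y)$. Let $x',v',z'$ be the values before noise is added. Direct substitution gives
$$x'=y-h^2g,\qquad z'=w-\frac q\mu g,\qquad\text{where } w=(1-q)z+qy,$$
and also $qw=(1-q)(y-x)+qy$. Therefore
$$\begin{aligned}
V(x',v')&\overset{(i)}\le U(y)-q\langle g,w\rangle+\frac\mu2\|w\|^2\\
&\overset{(ii)}\le(1-q)\Big[U(y)+\langle g,x-y\rangle+\frac\mu2\|z\|^2\Big]+q\Big[U(y)-\langle g,y\rangle+\frac\mu2\|y\|^2\Big]\\
&\overset{(iii)}\le(1-q)V(x,v).
\end{aligned}$$
Here $(i)$ uses $U(x')\le U(y)-h^2\|g\|^2/2$, $(ii)$ uses convexity of $\|\cdot\|^2$, and $(iii)$ uses strong convexity of $U$.

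**Step 2: noise.** The noise adds $\tau\xi$ to $\sqrt\mu z'$, where $\tau^2=(1-q)^2(1-\beta^2)\le4q$. For any vector $p$,
$$\mathbb Ee^{\|p+\tau\xi\|^2/16}=(1-\tau^2/8)^{-d/2}\exp\frac{\|p\|^2}{16(1-\tau^2/8)}.$$
Write $V_i=V(x_i,v_i)$. Since $1-q\le(1-q/2)^2$, we obtain
$$\mathbb E[e^{V_{i+1}/8}\mid x_i,v_i]\le e^{qd/2}e^{(1-q/2)V_i/8}.$$
Strong convexity gives $V_0\le\|\nabla U(x_0)\|^2/\mu$. By Jensen's inequality, induction and the choice of $I$,
$$\log\mathbb E[e^{V_I/8}\mid\text{data}]\le d+e^{-qI/2}V_0/8\le9d/8.$$
In the original coordinates, this implies
$$\mathbb E\big[e^{\mu\|x_I-\hat x\|^2/16}\mid\text{data}\big]\le e^{9d/8}.\tag{4}$$

**Step 3: the mode.** We use a Hellinger argument in the style of Ibragimov and Has'minskii (1981). Strong convexity at the midpoint gives
$$\sqrt{p(y\mid x)\,p(y\mid x_*)}\le p\big(y\mid\tfrac{x+x_*}2\big)\,e^{-m\|x-x_*\|^2/8}.$$
Hence $\mathbb Ee^{-(U(x)-U(x_*))/2}\le e^{-\mu\|x-x_*\|^2/8}$. So the random variable
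$$\Gamma=\int\exp\Big(-\frac{U(x)-U(x_*)}2+\frac\mu{16}\|x-x_*\|^2\Big)dx$$
has mean at most $(16\pi/\mu)^{d/2}$.

On the other hand, $U(x)-U(x_*)\le U(x)-U(\hat x)\le\frac{nL}2\|x-\hat x\|^2$. Jensen's inequality under the resulting Gaussian weight gives $\Gamma\ge(4\pi/(nL))^{d/2}e^{\mu\|\hat x-x_*\|^2/16}$. Thus
$$\mathbb Ee^{\mu\|\hat x-x_*\|^2/16}\le(4\kappa)^{d/2}.\tag{5}$$

Finally, $\|x_I-x_*\|^2\le2\|x_I-\hat x\|^2+2\|\hat x-x_*\|^2$. By (4) and (5), the expectation in the theorem is at most $e^{9d/8}(4\kappa)^{d/2}\le e^D$. ∎

In particular, for $u\ge0$,
$$\mathbb P\Big(\|x_I-x_*\|^2>\frac{32(D+u)}{nm}\Big)\le e^{-u},\qquad\mathbb E\|x_I-x_*\|^2\le\frac{32D}{nm}.\tag{6}$$

### B.3 Concentration of the Estimated Mean

We use two standard bounds. Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with $\mathbb Ee^{\langle\lambda,X_1\rangle}\le e^{v^2\|\lambda\|^2/2}$ for all $\lambda$, and let $d\le D\le n$. With probability at least $1-Ce^{-D}$,
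$$\Big\|\frac1n\sum_jX_j\Big\|\le Cv\sqrt{\frac Dn},\qquad\Big\|\frac1n\sum_jX_jX_j^\top-\mathbb EX_1X_1^\top\Big\|_{\rm op}\le Cv^2\sqrt{\frac Dn}.\tag{7}$$
The first follows from a union bound over a $1/2$-net of the sphere. The second follows from Theorem 6.5 of Wainwright (2019).

*Proof of Theorem 2.* We show that for every $u>0$, with probability at least $1-Ce^{-u}$,
$$|\hat r-r|\le C\sigma\Big(\sqrt{\frac un}+\min\Big\{\sqrt{\frac Dn},\frac{\kappa^2D}n\Big\}\Big).\tag{8}$$
Integrating this tail gives (1) when $C_0$ is large enough.

By clipping and (6), $|\hat r-r|\le C\sigma\sqrt{(D+u)/n}$ with probability at least $1-e^{-u}$. This proves (8) if $u\ge D$ or $n\le C_1\kappa^4D$, where $C_1$ is a large universal constant. Assume from now on that neither holds.

Rescaling $x$ and $\alpha$ leaves $\hat r$ unchanged, so we may take $L=1$, $m=1/\kappa$ and $\|\alpha\|\le\sigma/\sqrt\kappa$. Put $\eta=\sqrt{D/n}$ and $\delta=x_*-x_I$. By (6), with probability at least $1-e^{-D}$,
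$$\|\delta\|\le8\sqrt\kappa\,\eta\le1.$$
Condition on such an $x_I$. Then $\langle\alpha,\delta\rangle$ lies in the clipping interval, so
$$|\hat r-r|\le|\langle\alpha,G^+\bar g-\delta\rangle|.\tag{9}$$

**Linearization.** Let $g_j^*=S_{x_*}(Y_{n+j})$. Write $\bar g^*$ for their average and $G^*$ for their empirical second-moment matrix. Since $\|g_j-g_j^*\|\le\|\delta\|$, the centered differences are $\|\delta\|$-sub-Gaussian by Hoeffding's lemma. By (7) and Lemmas 1 and 2, with probability at least $1-Ce^{-D}$,
$$\|\bar g^*\|\le C\eta,\qquad\|G^*-J\|_{\rm op}\le C\eta,\qquad\|\bar g-\bar g^*-J\delta\|\le C\kappa\eta^2.$$
Also $\|G-G^*\|_{\rm op}\le2\|\delta\|\|G^*\|_{\rm op}^{1/2}+\|\delta\|^2$. For $C_1$ large, it follows that
$$\|G-J\|_{\rm op}\le C\sqrt\kappa\,\eta\le\frac1{2\kappa},\qquad\text{and so}\qquad\|G^{-1}\|_{\rm op}\le2\kappa.$$
Therefore $\bar g-G\delta=\bar g^*+w$ with $\|w\|\le C\kappa\eta^2$, and
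$$G^{-1}\bar g-\delta=J^{-1}\bar g^*+G^{-1}(J-G)J^{-1}\bar g^*+G^{-1}w.$$
The last two terms have norm at most $C\kappa^{5/2}\eta^2$. They contribute at most $C\sigma\kappa^2D/n$ to (9). In the present case this is the smaller term of the minimum in (8).

**The linear term.** The variable $X=\langle J^{-1}\alpha,g_1^*\rangle$ is centered and $\sigma\sqrt\kappa$-sub-Gaussian. Its variance is $\alpha^\top J^{-1}\alpha\le\sigma^2$. For $|\lambda|\le1/(\sigma\kappa^{3/2})$, Taylor's formula gives
$$\mathbb Ee^{\lambda X}\le1+\frac{\lambda^2\sigma^2}2+C|\lambda|^3\sigma^3\kappa^{3/2}\le e^{C\lambda^2\sigma^2}.$$
The values $\lambda=\pm\sigma^{-1}\sqrt{u/n}$ lie in this range, because $u/n\le\kappa^{-4}$. Chernoff's bound gives $|\langle\alpha,J^{-1}\bar g^*\rangle|\le C\sigma\sqrt{u/n}$ with probability at least $1-2e^{-u}$. Since $u<D$, a union bound proves (8). ∎

## C ANALYSIS OF APPROXIMATE THOMPSON SAMPLING

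### C.1 Plays of Suboptimal Arms

**Lemma 3.** Let $\zeta$ be as in Algorithm 1, and put $\mathsf O(y)=\mathbb P(\zeta\le y)/\mathbb P(\zeta>y)$. Then $\mathsf O$ is nondecreasing, and for $v,z\ge0$,
$$\mathsf O(v-z)\le\frac4\varepsilon e^{v^2-z^2/4}.$$

*Proof.* Monotonicity is clear. For $y\ge0$, the inequality $(y+t)^2/2\le y^2+t^2$ gives $\mathbb P(\zeta>y)\ge\varepsilon e^{-y^2}/4$. This settles the case $v\ge z$, where $(v-z)^2\le v^2-z^2$. For $y<0$ we have $\mathsf O(y)\le e^{-y^2/2}$. This settles the case $v<z$, because $(z-v)^2\ge z^2/2-v^2$. ∎

Put $\phi_k(\Delta)=\exp(-\Delta^2/(32s_k^2))$.

**Lemma 4.** Suppose the update is $(b,s)$-accurate and $\sqrt n\,s(n)$ is nonincreasing. For weights $w_a\ge0$ that vanish on optimal arms,
$$\begin{aligned}
\sum_aw_a\mathbb E[\mathcal L_a(N)-2]\le{}&C\sum_aw_a\sum_{k\ge0}\Big[2^k\mathbb I(16b_k>\Delta_a)+2^k\phi_k(\Delta_a)+\min\{2^k,\varepsilon N\phi_k(\Delta_a)\}\Big]\\
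&+\frac C\varepsilon\sum_{k\ge0}2^k\max_aw_a\phi_k(\Delta_a).
\end{aligned}$$

*Proof.* Let $W_{a,k}$ be the variable (1) for the update that brings arm $a$ to level $k$. For $k\ge1$, let $W_k'$ be this variable for the *first* arm to reach level $k$. Set these variables to zero if the update does not occur within $N$ rounds.

Buffered observations are unread. So, given everything the algorithm has used before an update, the batch for that update is still i.i.d. from its arm. Consequently
$$\mathbb Ee^{4W_{a,k}^2}\le2,\qquad\mathbb Ee^{4(W_k')^2}\le2,\qquad\mathbb P(s_kW_{a,k}>\Delta/8)\le2\phi_k(\Delta).\tag{10}$$

An arm is played at most $2^{k+2}$ times while it is at level $k$ and not resting. After initialization, every play of a suboptimal arm $a$ has one of three types.

**Type 1: $a$ is not resting and $\theta_a>r_a+\Delta_a/2$.** At level $k$ we have $\theta_a\le r_a+2b_k+s_kW_{a,k}+s_k\zeta_a$. So at least one of the following holds:
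$$16b_k>\Delta_a,\qquad s_kW_{a,k}>\Delta_a/8,\qquad s_k\zeta_a>\Delta_a/4.$$
In each round, the third event has probability at most $\varepsilon\phi_k(\Delta_a)$. The expected number of these plays at level $k$ is therefore at most
$$2^{k+2}\big[\mathbb I(16b_k>\Delta_a)+2\phi_k(\Delta_a)\big]+\min\{2^{k+2},\varepsilon N\phi_k(\Delta_a)\}.\tag{11}$$

**Type 2: arm 1 is resting and $\theta_a\le r_a+\Delta_a/2$.** Let $k$ be the level of arm 1. Then
$$r_1-2b_k-s_kW_{1,k}\le\theta_1\le\theta_a\le r_1-\Delta_a/2,$$
so $16b_k>\Delta_a$ or $s_kW_{1,k}>\Delta_a/8$. While arm 1 rests at level $k$, arm $a$ has a lower level and is not resting. It is thus played at most $\sum_{j<k}2^{j+2}\le2^{k+2}$ times in that period. The first term of (11) bounds the expected count.

**Type 3: arm 1 is not resting, and either $a$ is resting or $\theta_a\le r_a+\Delta_a/2$.** In round $t$, let $A_t$ be the arm played and $j$ the level of arm 1. Let $a'$ be the arm that would be chosen among $2,\dots,K$. Let $E_t$ be the event that the type 3 condition holds for $a'$, and put
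$$y_t=(\theta_{a'}-\hat r_1-b_j)/s_j.$$
Condition on the past and on $\zeta_2,\dots,\zeta_K$, which fixes $a'$, $E_t$ and $y_t$. On $E_t$, arm 1 is played whenever $\zeta_1>y_t$. Hence
$$\mathbb E[w_{a'}\mathbb I(E_t,A_t\ne1)]\le\mathbb E[w_{a'}\mathsf O(y_t)\mathbb I(E_t,A_t=1)].\tag{12}$$

Define
$$Z_j=W_{1,j}+\sup_{k>j}2^{-(k-j)/2}W_k'.$$
If $a'$ rests at level $k$, then $k>j$ and $a'$ was the first arm to reach level $k$. So $\theta_{a'}\le r_{a'}+s_kW_k'$, and $s_k/s_j\le2^{-(k-j)/2}$. Also $\hat r_1+b_j\ge r_1-s_jW_{1,j}$. In both cases allowed by $E_t$, we get
$$y_t\le Z_j-\frac{\Delta_{a'}}{2s_j}.$$
Lemma 3 now gives $w_{a'}\mathsf O(y_t)\le\frac4\varepsilon e^{Z_j^2}\max_aw_a\phi_j(\Delta_a)$ on $E_t$.

Next, $Z_j^2\le2W_{1,j}^2+2\sum_{k>j}2^{j-k}(W_k')^2$. Convexity of the exponential and (10) yield
$$\mathbb Ee^{Z_j^2}\le\frac12\mathbb Ee^{4W_{1,j}^2}+\frac12\sum_{k>j}2^{j-k}\mathbb Ee^{4(W_k')^2}\le2.$$
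For each $j$, at most $2^{j+2}$ rounds contribute to the right side of (12). Summing over $t$ gives the last term of the lemma. ∎

### C.2 Regret Analysis

*Proof of Theorem 3(a).* With the functions (2), $\phi_k(\Delta)=e^{-2^k/H}$, where $H=32C_0^2\sigma^2/\Delta^2$. Comparison with an integral gives
$$\sum_k2^ke^{-2^k/H}\le2H,\qquad\sum_k2^{k/2}e^{-2^k/(2H)}\le C\sqrt H.\tag{13}$$
Splitting the next sum at $n_0=H\log(e+\varepsilon N/H)$ gives
$$\sum_k\min\{2^k,\varepsilon Ne^{-2^k/H}\}\le2n_0+2\varepsilon Ne^{-n_0/H}\le2n_0+2H.$$
Moreover, $16b_k>\Delta$ implies $2^k\le CD\min\{\sigma^2/\Delta^2,\kappa^2\sigma/\Delta\}$. So the sum over $k$ for arm $a$ in Lemma 4 is at most $CM_a$.

Take $w_a=\Delta_a$. We have $\Delta_a\phi_k(\Delta_a)\le Cs_k\phi_k(\Delta_{\min})^{1/2}$. By (13), the last term of Lemma 4 is at most $C\sigma^2/(\varepsilon\Delta_{\min})$. This proves (a). ∎

Taking $w_a=1$ for $a>1$ instead, and using that there are only $N$ plays, we obtain
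$$\sum_{a>1}\mathbb E\mathcal L_a(N)\le CM.\tag{14}$$

**Lemma 5.** Suppose the update is $(b,s)$-accurate. Suppose that on $[1,\infty)$ the functions $b(n)$ and $n^{1/2}s(n)$ are nonincreasing, while $nb(n)$ and $n^{3/4}s(n)$ are nondecreasing. If $\varepsilon=1/K$, then
$$\mathfrak R(N)\le CN\big[b(N/K)+s(N/K)\big]+2\sum_a\Delta_a.$$

*Proof.* Put $n_*=N/K$, $b_*=b(n_*)$, $s_*=s(n_*)$ and $\Delta_0=s_*+16b_*$. Arms with gap at most $\Delta_0$ cost at most $N\Delta_0$ in total. Apply Lemma 4 with $w_a=\Delta_a\mathbb I(\Delta_a>\Delta_0)$. Fix $\Delta>\Delta_0$, and write $n=2^k$ and $\phi=\phi_k(\Delta)$.

If $16b(n)>\Delta$, then $n\le n_*$ and $n\Delta\le16nb(n)\le16n_*b_*$. Summing a geometric series gives
$$\Delta\sum_k2^k\mathbb I(16b_k>\Delta)\le32n_*b_*.$$

If $n\le n_*$, both $\Delta n\phi$ and $\Delta\min\{n,n_*\phi\}$ are at most
$$\Delta n^{7/8}(n_*\phi)^{1/8}\le Cs(n)n^{7/8}n_*^{1/8}\le Cn_*s_*(n/n_*)^{1/8}.$$
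If $n>n_*$, both are at most
$$\Delta n\phi\le Cn\,s(n)^4/\Delta^3\le Cn_*s_*(n_*/n).$$
These last two bounds do not depend on $\Delta$, and they sum over $k$ to at most $Cn_*s_*$. The sum over arms and the factor $1/\varepsilon$ each contribute a factor $K$ to their respective terms. ∎

Theorem 3(b) is Lemma 5 applied to the functions (2).

### C.3 Computational Cost

*Proof of Theorem 3(c).* Let $k_a$ be the final level of arm $a$. A resting arm cannot advance, so $k_1\le1+\max_{a>1}k_a$. Also $2^{k_a}\le\mathcal L_a(N)$. By (14) and Jensen's inequality,
$$\mathbb E\sum_a2^{k_a}\le CM,\qquad\mathbb E\sum_a(k_a+2)\le CK\log(2M/K).\tag{15}$$
If the optimal arm is not unique, (15) holds with $M=N$ because $\sum_a2^{k_a}\le N$.

For a batch independent of $x_0$, smoothness and Lemma 1 give
$$\mathbb E\frac{\|\nabla U(x_0)\|^2}{nmd}\le2\kappa+\frac{2\kappa^2nm}d\,\mathbb E\|x_0-x_*\|^2.\tag{16}$$

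Let $k\ge1$. On the event $\{k_a\ge k-1\}$, let $I_{a,k}$ be the number of steps that the level-$k$ update would take on its fresh batch, whether or not it is run. This event is decided before the level-$(k-1)$ batch is read. So (6) applies conditionally to the starting point, and (16) is at most $2\kappa+128\kappa^2D/d$. Jensen's inequality gives
$$\mathbb E[\mathbb I(k_a\ge k)\,I_{a,k}]\le C\sqrt\kappa\log(2\kappa)\,\mathbb P(k_a\ge k-1).$$
At level zero, (16) gives $\sum_a\mathbb EI_{a,0}\le CK\sqrt\kappa\log(2\kappa)+CI_{\rm init}$.

An update at level $k$ uses $I_{a,k}$ steps and $2^k(I_{a,k}+2)$ single-observation gradients. Summing over $a$ and $k$ and applying (15) proves both bounds. ∎

## D ANALYSIS OF OPTIMALITY

### D.1 Observations That Must Be Read

*Proof of Theorem 4.* Fix $\eta>0$. Form a second instance $\mathbb P'$ by moving $x_{a,*}$ along $\alpha$ until $r_a$ has risen by $\Delta_a+\eta$.

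The actions are functions of the algorithm's own randomness and the observations it reads. By the chain rule, the KL divergence between the two laws of this record is $\mathbb EQ_a(N)\,(\Delta_a+\eta)^2/(2\sigma^2)$. The Bretagnolle–Huber inequality gives
$$\mathbb P(\mathcal L_a>N/2)+\mathbb P'(\mathcal L_a\le N/2)\ge\frac12\exp\Big(-\mathbb EQ_a(N)\frac{(\Delta_a+\eta)^2}{2\sigma^2}\Big).$$
By the regret assumption, the left side is at most $N^{-1+o(1)}$. Take logarithms, let $N\to\infty$, and then let $\eta\to0$. ∎

### D.2 The Upper Bound in Theorem 5

In this subsection, constants may depend on $\kappa$. If $\alpha=0$ there is nothing to estimate, so rescale to $L=1$ and $\|\alpha\|=1$.

The idea is to tilt the score exponentially with strength $T$. This multiplies the signal by $T$, while the remainder in (3) stays the same size. The next lemma selects suitable tilts by means of a sup-convolution (Lasry and Lions, 1986).

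**Lemma 6.** Let $\psi$ be convex and $C^1$, with $\|\lambda\|^2/(2\kappa)\le\psi(\lambda)\le\|\lambda\|^2/2$. For each $T>0$ there are finitely many points $\lambda_i$ and probability weights $\pi_i$ such that
$$\|\lambda_i\|\le8\kappa T,\qquad\sum_i\pi_i\nabla\psi(\lambda_i)=T\alpha,$$
and, for every $i$ and $\delta$,
$$0\le\psi(\lambda_i+\delta)-\psi(\lambda_i)-\langle\nabla\psi(\lambda_i),\delta\rangle\le\|\delta\|^2.\tag{17}$$

*Proof.* The function $\Psi(y)=\max_w[\psi(y+w)-\|w\|^2]$ is convex and satisfies $\|y\|^2/(2\kappa)\le\Psi(y)\le\|y\|^2$. Every maximizer satisfies $\|y+w\|^2\ge2\|w\|^2$, and hence $\|w\|\le3\|y\|$.

Let $y$ minimize $\Psi(y)-T\langle\alpha,y\rangle$. Then $T\alpha\in\partial\Psi(y)$, and comparison with zero gives $\|y\|\le2\kappa T$. By Danskin's theorem, $\partial\Psi(y)$ is the convex hull of the vectors $\nabla\psi(y+w)$ over maximizers $w$. This supplies the weights and the points $\lambda_i=y+w_i$.

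Maximality of $w_i$ gives $\nabla\psi(\lambda_i)=2w_i$ and $\psi(\lambda_i+\delta)-\psi(\lambda_i)\le\|w_i+\delta\|^2-\|w_i\|^2$. This is the upper bound in (17). The lower bound is convexity. ∎

**Lemma 7.** There is a $(b,s)$-accurate update with, in the original units,
$$b(n)=\frac{C\sigma d}{n\sqrt{\log(e+d^2/n)}},\qquad s(n)=\frac{C\sigma}{\sqrt n}\max\Big\{1,\frac{d^2}n\Big\}^{1/4}.$$

*Proof.* Run Algorithm 2. Put
$$A=\frac{d^2}n,\qquad\eta^2=\frac{64\kappa D}n.$$
If $A\le e$, return $\hat r$, and Theorem 2 gives the claim. Otherwise put $T^2=\log A/(300\kappa^2)$, so that $T\asymp\sqrt{\log(e+A)}$. If $\eta>T$, again return $\hat r$. Theorem 2 suffices because $\sqrt{D/n}\le\eta^2/T$.

Now suppose $A>e$ and $\eta\le T$. Since $T^2\le(\log d)/150\le d^{1/3}$, we have $n\ge d/T^2\ge d^{2/3}$. Therefore $u_0:=\sqrt A\le\min\{d,n\}$.

**The estimator.** By Lemma 1, the function $\psi(\lambda)=\log\mathbb E_{x_I}e^{\langle\lambda,S_{x_I}\rangle}$ satisfies the hypotheses of Lemma 6. Take the resulting $\lambda_i$ and $\pi_i$.

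From the scores $g_j$, form $B=\lceil u_0\rceil$ disjoint groups of size $\lfloor n/B\rfloor\ge n/(4u_0)$. Within a group, let $\hat\Lambda_i$ be the average of $e^{\langle\lambda_i,g_j\rangle}$, and set
$$\tilde r=\langle\alpha,x_I\rangle+\frac1T\sum_i\pi_i\Big[\log\max\{\hat\Lambda_i,e^{-T^2}\}-\psi(\lambda_i)\Big].$$
Return the median of the $B$ values, projected onto $[\hat r-C_2d/n,\ \hat r+C_2d/n]$. Since $\sqrt{u_0/n}\le d/n$, (8) lets us choose $C_2$ so that this interval contains $r$ with probability at least $1-Ce^{-u_0}$.

**Bias.** Put $\delta=x_*-x_I$. By (6), $\|\delta\|\le\eta$ with probability at least $1-e^{-D}$. Condition on such an $x_I$, and let $\Lambda_i=\mathbb E\hat\Lambda_i$. Changing measure with (3) gives
$$\psi(\lambda_i+\delta)-\|\delta\|^2/2\le\log\Lambda_i\le\psi(\lambda_i+\delta).$$
In particular $\Lambda_i\ge e^{-T^2}$. By Lemma 6,
$$\Big|\frac1T\sum_i\pi_i[\log\Lambda_i-\psi(\lambda_i)]-\langle\alpha,\delta\rangle\Big|\le\frac{\eta^2}T.$$

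**Fluctuation.** The same change of measure gives $\mathbb Ee^{2\langle\lambda_i,g_1\rangle}\le e^{\psi(2\lambda_i+\delta)}\le e^{(17\kappa T)^2/2}$. The truncated logarithm is $e^{T^2}$-Lipschitz, so
$$\mathbb E\big|\log\max\{\hat\Lambda_i,e^{-T^2}\}-\log\Lambda_i\big|\le e^{75\kappa^2T^2}\sqrt{\frac{4u_0}n}=\frac{2d}n.$$
By Markov's inequality, each group satisfies $|\tilde r-r|\le(\eta^2+8d/n)/T$ with probability at least $3/4$. By Hoeffding's inequality, the median satisfies the same bound with probability at least $1-e^{-B/8}$.

**Tails.** For $u\le u_0$, the output therefore has error at most $Cd/(nT)$ with probability at least $1-Ce^{-u/8}$. For $u>u_0$, the projection and (8) bound the error by
$$C\big(d/n+\sqrt{u/n}\big)\le CA^{1/4}\sqrt{u/n}$$
with probability at least $1-Ce^{-u}$. Integrating these tails proves (1). ∎

The functions in Lemma 7 satisfy the monotonicity conditions of Lemma 5. With $A_*=Kd^2/N$,
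$$Nb(N/K)=\frac{C\sigma Kd}{\sqrt{\log(e+A_*)}},\qquad Ns(N/K)=C\sigma\max\big\{\sqrt{KN},\,KdA_*^{-1/4}\big\}.$$
The second entry of the maximum dominates only when $A_*\ge1$, and then $A_*^{-1/4}\le C/\sqrt{\log(e+A_*)}$. Finally, $\sum_a\Delta_a\le K\sigma\le\sigma\sqrt{KN}$. This proves the upper bound in Theorem 5. ∎

### D.3 The Lower Bound in Theorem 5

Rescaling the rewards rescales $\sigma$ and the regret equally. It is therefore enough to use models with $\sigma\in[1,\sqrt2]$ and gaps at most 1.

For unit-variance Gaussian arms with means in $[0,1]$, every algorithm has worst-case regret at least $\sqrt{(K-1)N}/27$ (Lattimore and Szepesvári, 2020, Theorem 15.2). Appending $d-1$ independent Gaussian coordinates gives the term $\sqrt{KN}$ in every dimension. If $d\le12$, then $Kd\le\sqrt{12KN}$ and we are done. So assume $d\ge13$.

Let $c_1$ be a small universal constant, and set
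$$n=\Big\lfloor\frac{3N}{2K}\Big\rfloor,\qquad\rho^2=\frac d{4n},\qquad T=1+\sqrt{2\log(e+d^2/n)},$$
$$\eta=\min\Big\{\frac12,\frac{\kappa-1}{\kappa+1}\Big\},\qquad\Delta=\frac{c_1\eta\rho^2}T.$$
Note that $n\ge N/K\ge d$, so $\rho\le1/2$.

**Step 1: two sets that are hard to tell apart.** By a volume comparison, the ball of radius $\rho$ in $\mathbb R^{d-1}$ contains $P=2^{d-1}$ points at pairwise distance at least $\rho/2$. Pair them up. Independently for each pair, send a uniformly chosen member to $\mathcal Z_0$ and the other to $\mathcal Z_1$.

Let $\nu_i$ be the uniform mixture of $\mathcal N(z,\mathbf I)^{\otimes n}$ over $z\in\mathcal Z_i$. Relative to $\nu=\mathcal N(0,\mathbf I)^{\otimes n}$, the density of each component has second moment $e^{n\|z\|^2}\le e^{d/4}$. Averaging over the assignments cancels the cross terms between pairs, so
$$\mathbb E\Big\|\frac{d\nu_0}{d\nu}-\frac{d\nu_1}{d\nu}\Big\|_{L^2(\nu)}^2\le\frac{4e^{d/4}}P.$$
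Fix an assignment with
$$\mathrm{TV}(\nu_0,\nu_1)\le\big(e^{d/4}2^{1-d}\big)^{1/2}\le\frac1{12}.\tag{18}$$

**Step 2: the model.** Define
$$F(z)=\Delta\sum_{z'\in\mathcal Z_1}\big(1-16\|z-z'\|^2/\rho^2\big)_+^3.$$
The supports of the bumps have disjoint interiors. So $F$ is $C^2$, takes values in $[0,\Delta]$, vanishes on $\mathcal Z_0$, and equals $\Delta$ on $\mathcal Z_1$. Moreover,
$$\|\nabla F\|\le C\Delta/\rho,\qquad\|\nabla^2F\|_{\rm op}\le C\Delta/\rho^2.$$

Choose a $C^2$ function $\chi$ with $\chi(y)=y$ on $[-T,T]$, $0\le\chi'\le1$, $|\chi''|\le1$ and $|\chi|\le3T$. Define probability densities
$$q_f(y)=\exp\big(-y^2/2-f\chi(y)-\Omega(f)\big).$$
The normalizer satisfies $|\Omega'|=|\mathbb E_{q_f}\chi|\le3T$ and $0\le\Omega''=\operatorname{Var}_{q_f}\chi\le9T^2$.

For the parameter $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$, an observation consists of three independent parts:
$$R\sim\mathcal N(t,2n/\eta),\qquad X\sim q_{F(z)}(\cdot-t),\qquad Z\sim\mathcal N(z,\mathbf I).$$
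The reward is $R$, and its mean is $t$. Up to a constant,
$$\ell=\frac{(X-t)^2+\|Z-z\|^2}2+\frac{\eta(R-t)^2}{4n}+F(z)\chi(X-t)+\Omega(F(z)).$$
Hence
$$\nabla^2\ell-\mathbf I=\begin{pmatrix}\frac\eta{2n}+F\chi''&-\chi'\nabla F^\top\\[2pt]-\chi'\nabla F&(\chi+\Omega')\nabla^2F+\Omega''\nabla F\nabla F^\top\end{pmatrix}.$$
For every observation and parameter, the operator norm of this matrix is at most
$$\frac\eta2+C\Big(\Delta+\frac\Delta\rho+\frac{T\Delta}{\rho^2}+\frac{T^2\Delta^2}{\rho^2}\Big)\le\frac\eta2+Cc_1\eta\le\eta.$$
Assumption 1 therefore holds with $m=1-\eta$ and $L=1+\eta$. Thus $L/m\le\kappa$ and $\sigma\in[1,\sqrt2]$.

**Step 3: two priors.** Let $\Pi_0$ be uniform on $\{0\}\times\mathcal Z_0$, and let $\Pi_1$ be uniform on $\{\Delta\}\times\mathcal Z_1$. Under each prior, the law of $(R,X)$ is the same for all $z$ in its support.

The density $q_\Delta$ is $\frac12$-strongly log-concave. The Bakry–Émery inequality then states that $\mathrm{KL}(p\,\|\,q_\Delta)\le\int|(\log(p/q_\Delta))'|^2\,p$. For $p=\mathcal N(-\Delta,1)$, the derivative equals $-\Delta(1-\chi')$, which vanishes on $[-T,T]$. Thus
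$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,q_\Delta(\cdot-\Delta)\big)\le\Delta^2e^{-(T-1)^2/2}\le\frac{n\Delta^2}{d^2}.$$
For $n$ copies of $(R,X)$, the total divergence is at most $\eta\Delta^2/4+(n\Delta/d)^2\le2c_1^2$. Take $c_1\le1/12$. By Pinsker's inequality and (18), the laws of $n$ complete observations under $\Pi_0$ and $\Pi_1$ are within total variation $1/6$.

**Step 4: regret.** Fix an algorithm, and draw the parameters of all arms independently from $\Pi_0$. Some arm $a$ has $\mathbb E\mathcal L_a(N)\le N/K$. Markov's inequality gives $\mathbb P(\mathcal L_a(N)\le n)\ge1/3$.

This event depends on arm $a$ only through its first $n$ observations. If arm $a$ is drawn from $\Pi_1$ instead, the event still has probability at least $1/6$. Arm $a$ is then better than every other arm by $\Delta$, and $n\le3N/4$. So some instance has regret at least
$$\frac{N\Delta}{24}=\frac{c_1\eta Nd}{96\,nT}\ge\frac{c\,\eta\,Kd}{\sqrt{\log(e+Kd^2/N)}}.$$
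The larger of this bound and the Gaussian bound is at least half their sum. This completes the proof of Theorem 5. ∎
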